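# Simulating the SDE Approximation of SGD to Every Order with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Itô SDE commonly used to model SGD at a finite learning rate has coefficients that are too expensive to compute. Li, Malladi and Arora (2021) showed that it can still be simulated: their algorithm SVAG reaches weak error $O(1/N)$ from $N$ stochastic gradients. We improve this rate with the same oracle. (a) An explicit rejection algorithm has total variation error $O(N^{-p})$ for every $p$ when the gradient noise is nondegenerate, with no smoothness beyond Lipschitz gradients. It keeps the guarantee of SVAG when the noise is degenerate. (b) Every order is also attainable with rank-deficient noise, if the coefficients are smooth with bounded derivatives and Hörmander's condition holds at the initial point. (c) With no nondegeneracy at all, no algorithm beats $1/N$. With uniformly nondegenerate noise that has only $q>2$ moments, the optimal error is $N^{1-q/2}$ up to logarithms.

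## 1 Introduction

Much of the theory of SGD studies an SDE whose drift is the negative full gradient and whose diffusion matrix is proportional to the covariance of the gradient noise. Checking this model against SGD requires samples from the SDE. Classical solvers evaluate both coefficients, but a training procedure supplies only stochastic gradients.

Li, Malladi and Arora (2021) addressed this with Stochastic Variance Amplified Gradient (SVAG). Their main theorem states that SVAG is a weak approximation of order 1, so that $N$ stochastic gradients give error $O(1/N)$ on smooth test functions. To our knowledge, no better rate is known for this problem.

A barrier at $1/N$ is plausible. The covariance can be estimated only to accuracy $N^{-1/2}$, and inserting such an estimate in a smooth functional leaves a bias of order $1/N$. We show that the barrier is real when the law of the SDE can be singular, and that it disappears under nondegeneracy. Our contributions are as follows.

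1. We give an algorithm, *Stochastic Gradient Rejection* (SGR), that satisfies the order-1 guarantee of SVAG. When the noise is nondegenerate, it has every order, in total variation for the whole discrete trajectory (Theorem 4.1).
2. We show that every order is attainable under Hörmander's condition at the initial point, which allows noise of rank one (Theorem 4.4).
3. We prove two lower bounds. Order 1 is optimal among all algorithms under the hypotheses of the SVAG theorem alone (Theorem 5.1). The rate of SGR under a finite moment assumption is optimal up to logarithms (Theorem 5.2).

## 2 Preliminaries and Overview

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$ for the total variation norm. The notation $O(N^{-\infty})$ means $O(N^{-p})$ for every $p$. The class $G^4$ consists of the $C^4$ functions whose derivatives of order at most 4 grow at most polynomially.

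Let $\mathcal L_\gamma$ be a random loss on $\mathbb R^d$, let $\mathcal L=\mathbb E\mathcal L_\gamma$, and let $\Sigma(x)$ be the covariance of $\nabla\mathcal L_\gamma(x)$. Fix a learning rate $\eta>0$, a horizon $T\ge\eta$ and an initial point $x_0$. Step $k$ of SGD is modeled by $X_{k\eta}$, where

$$dX_t=b(X_t)\,dt+a(X_t)^{1/2}dW_t,\qquad X_0=x_0,\qquad b=-\nabla\mathcal L,\quad a=\eta\Sigma. \tag{1}$$

A *query* at $y$ returns $\nabla\mathcal L_\gamma(y)$ for a fresh sample $\gamma$. Our algorithms have no other access to the problem. One step of SVAG with parameter $l$ covers time $\eta/l$ and makes two queries:

$$x\leftarrow x-\frac\eta l\Big(\frac{1+\sqrt{2l-1}}2\nabla\mathcal L_{\gamma}(x)+\frac{1-\sqrt{2l-1}}2\nabla\mathcal L_{\gamma'}(x)\Big).$$

We use two conditions.

* **(A)** $\nabla\mathcal L_\gamma$ is $L_\gamma$-Lipschitz and $|\nabla\mathcal L_\gamma(0)|\le L_\gamma$, where $L_\gamma$ has finite moments of all orders.
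* **(S)** The entries of $\nabla\mathcal L$ and $\Sigma^{1/2}$ belong to $G^4$.

Under (A), both $b$ and $a^{1/2}$ are Lipschitz. For the latter, write $\Sigma(x)=S_x^*S_x$, where $S_xv=v\cdot(\nabla\mathcal L_\gamma(x)-\nabla\mathcal L(x))\in L^2$. The map $S\mapsto(S^*S)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm (Araki and Yamagami, 1981). Hence (1) has a unique solution, and $\sup_{t\le T}|X_t|$ has all moments.

**Theorem 2.1** (Li, Malladi and Arora, 2021, Theorem 4.3). *Under (A) and (S), for each $g\in G^4$ the SVAG iterates satisfy $\max_{k\le lT/\eta}|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta/l})|=O(1/l)$.*

The original statement assumes $C^\infty$ coefficients. Conditions (A) and (S) record the growth bounds that its proof uses. SVAG makes $N\asymp l$ queries, so its error is $O(1/N)$.

Nondegenerate noise does not make SVAG faster. For $\mathcal L_\gamma(x)=x^2/2+\gamma x$ with a random sign $\gamma$ and $x_0=1$, the error in the mean at time $\eta$ is $e^{-\eta}-(1-\eta/l)^l\asymp1/l$.

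**Correcting a proposal.** We use a rough estimate of the coefficients only to define a proposal. The true law has an expansion around the proposal whose terms are multilinear in the error of that estimate. Independent queries therefore estimate each term without bias. The main difficulty is to turn the resulting signed correction into a probability distribution, and this is where nondegeneracy enters.

## 3 Related Work

**SDE models of SGD.** Li, Tai and E (2019) proved weak approximation results as $\eta\to0$. Ayadi and Turinici (2020) study a second-order scheme in that regime, where the noise of the target SDE shrinks with the step size. Here, as for SVAG, the SDE is fixed. Cheng et al. (2020) give Wasserstein bounds for a limit with fixed noise level, and Malladi et al. (2022) extend SVAG to adaptive optimizers.

**Simulation with known coefficients.** Extrapolation (Talay and Tubaro, 1990) and randomized parametrix expansions (Bally and Kohatsu-Higa, 2015; Henry-Labordère, Tan and Touzi, 2017) estimate expectations with little or no bias. They use signed weights and do not produce samples. Our weights (3) are of the parametrix type.

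Exact sampling by rejection goes back to Beskos and Roberts (2005). Blanchet and Zhang (2017) treated multivariate elliptic diffusions at infinite expected cost. Blanchet, Jin and Liu (2026) obtained finite expected cost for uniformly elliptic, bounded $C^1$ coefficients with bounded derivatives, by combining parametrix expansions with rejection. These algorithms evaluate the coefficients exactly. The usual parametrix series converges because $a(y)-a(y')$ is small for nearby points, and independent noisy queries destroy this cancellation. SGR is designed to work without it.

**Sampling with stochastic queries.** Chen, Chewi, Daskalakis and Rakhlin (2026) sample log-concave densities to high accuracy from stochastic gradients. We borrow their use of clipped unbiased estimates inside a rejection sampler, and our lower bound for heavy tails is analogous to theirs. In their problem the target does not depend on the oracle noise. In ours, the unknown, state-dependent covariance of that noise defines the target.

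## 4 Stochastic Gradient Rejection (SGR)

### 4.1 The SGR Algorithm

SGR has positive integer parameters $l,K,m$ and time step $h=\eta/l$. A *batch* at $y$ consists of $2m$ queries $g_1,g_1',\dots,g_m,g_m'$ at $y$. It gives the unbiased estimates

$$\hat b(y)=-\frac1m\sum_ig_i,\qquad \hat a(y)=\frac{\eta}{2m}\sum_i(g_i-g_i')(g_i-g_i')^\top.$$

Let $\Pi$ be the projection onto the ball of radius $K$. Given a point $x$ and a positive definite matrix $A$, put

$$y(z)=x+(hA)^{1/2}\Pi z,\qquad \hat\beta(z)=\sqrt h\,A^{-1/2}\hat b(y(z)),\qquad \hat e(z)=A^{-1/2}\hat a(y(z))A^{-1/2}-I. \tag{2}$$

From $x=x_k$, the algorithm computes $x_{k+1}$ as follows.

1. **Pilot.** Take a batch at $x$ and set $A=\hat a(x)$. Test whether $|x|\le K$ and $K^{-1}I\preceq A\preceq KI$. If the test fails, run $mK^2$ steps of SVAG with parameter $lmK^2$ and return the result.
2. **Trials.** Otherwise perform up to $K$ independent trials of the following form.
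   * Draw $s_1,\dots,s_K$ independently with density $1/(Ks)$ on $[e^{-K},1]$. Set $\tau_0=1$, $\tau_j=\tau_{j-1}-s_j$ and $J=\max\{j\le K:\tau_j>0\}$.
   * Sample a standard Brownian motion $B$ at times $\tau_J<\dots<\tau_0$. Set $Z_j=(B_{\tau_{j-1}}-B_{\tau_j})/\sqrt{s_j}$.
   * For $1\le j\le J$, use a fresh batch to compute
   $$w_j=K\Big(\sqrt{s_j}\,\hat\beta(B_{\tau_j})\cdot Z_j+\tfrac12\big\langle\hat e(B_{\tau_j}),Z_jZ_j^\top-I\big\rangle\Big). \tag{3}$$
   * Let $\bar w_j$ be $w_j$ clipped to $[-\frac12,\frac12]$, and let $\mathcal W=1+\sum_{i=1}^J\bar w_1\cdots\bar w_i\in[0,2]$. With probability $\mathcal W/2$, accept and return $x+(hA)^{1/2}B_1$.
3. If every trial rejects, return $x$.

The $n=\lfloor T/h\rfloor$ steps use at most $N=2m(K^2+1)n$ queries. In fixed dimension they take $O(N)$ real arithmetic and matrix operations.

### 4.2 SGR Approximates the SDE to Every Order

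**Theorem 4.1.** *Assume (A). Fix $\theta\in(0,1]$ and run SGR with $K=\lfloor l^{\theta/16}\rfloor$ and $m=K^{14}$, so that $N\asymp l^{1+\theta}$. Write*

$$\mathrm{err}(g)=\max_{k\le n}|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta/l})|.$$

*(a) Suppose that*

$$\sup_{t\le T}\mathbb E\,\lambda_{\min}(\Sigma(X_t))^{-r}<\infty\quad\text{for every }r>0. \tag{4}$$

*Then*

$$\big\|\mathrm{Law}(x_0,\dots,x_n)-\mathrm{Law}(X_0,X_h,\dots,X_{nh})\big\|=O(N^{-\infty}),$$

*and $\mathrm{err}(g)=O(N^{-\infty})$ for every measurable $g$ of polynomial growth.*

*(b) Suppose instead that (S) holds. Then $\mathrm{err}(g)=O(1/N)$ for every $g\in G^4$. If in addition $\Sigma(X_t)$ is almost surely invertible for almost every $t$, then $\mathrm{err}(g)=o(1/N)$.*

**Remark 4.2.** Condition (4) holds whenever $\Sigma(x)\succeq c(1+|x|)^{-\kappa}I$ for some $c,\kappa>0$. The algorithm does not need to know these constants, or which case applies. Its output grid has order $N^{1/(1+\theta)}$ points and contains all the SGD times $k\eta$.

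### 4.3 Rank-Deficient Noise

Gradient noise often has low rank, in which case (4) fails. High order is still possible if the dynamics spread the noise in all directions.

**Definition 4.3** (Hörmander's condition). Let $V_1,\dots,V_d$ be the columns of $a^{1/2}$, and let $V_0=b-\frac12\sum_i(\nabla V_i)V_i$. The condition holds at $x_0$ with length $\ell$ if the Lie brackets $[V_{i_1},[\dots,[V_{i_{j-1}},V_{i_j}]]]$ with $1\le j\le\ell$ and $i_j\ne0$ span $\mathbb R^d$ at $x_0$.

The condition holds if $\Sigma(x_0)$ is invertible. It also holds for the rank-one model $\mathcal L_\gamma(x)=\frac12x^\top Hx+\gamma\,v\cdot x$, with a random sign $\gamma$, whenever $v,Hv,\dots,H^{d-1}v$ span $\mathbb R^d$.

**Theorem 4.4.** *Assume (A). Suppose that $\nabla\mathcal L$ and $\Sigma^{1/2}$ are smooth with bounded derivatives of every positive order, and that Hörmander's condition holds at $x_0$ with length $\ell$. For every $t>0$ and $p\in\mathbb N$ there is an algorithm, depending only on $d,\eta,x_0,t,p,\ell$, that makes at most $N$ queries and returns $\hat x$ with*

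$$\|\mathrm{Law}(\hat x)-\mathrm{Law}(X_t)\|=O(N^{-p}).$$

*Moreover, $|\mathbb Eg(\hat x)-\mathbb Eg(X_t)|=O(N^{-p})$ for every measurable $g$ of polynomial growth.*

Taking $t=\eta,2\eta,\dots$ gives order $p$ for the marginals at all SGD times up to $T$. The algorithm replaces the Gaussian proposal of SGR by an estimated SDE. This theorem bounds only the number of queries, and not the computation between them.

### 4.4 Proof Overview

After the rescaling (2), the generator of the SDE is $\frac12\Delta+\mathcal E$, where $\mathcal E$ has small coefficients. If $Q_s$ is the heat semigroup, the weight (3) represents $Ks\,\mathcal EQ_s$ without bias.

The norm of $\mathcal EQ_s$ on bounded functions is of order $1/s$, which is not integrable. We therefore discard gaps shorter than $e^{-K}$. This causes an exponentially small bias, while the remaining integral of $1/s$ is only $K$. The pilot makes the coefficients of $\mathcal E$ much smaller than $1/K$, so the series converges geometrically and clipping is rare.

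To state the resulting estimate, define

$$D(y)=|\hat b(y)-b(y)|+|\hat a(y)-a(y)|,\qquad \omega=\sup_{|y|\le2K}\mathbb E\big[D(y)\mathbf 1\{D(y)>K^{-4}\}\big],$$

$$\mathcal U_K=\{x:|x|\le K,\ \tfrac2KI\preceq a(x)\preceq\tfrac K2I\}.$$

Let $\mathsf S$ be the transition kernel of SGR, and let $P_h$ be that of the SDE over time $h$. Let $\mathsf I$ be the *ideal* kernel, which performs step 1 of SGR and then, if the test passes, samples exactly from $P_h$.

**Lemma 4.5.** *Suppose that $b$ and $a^{1/2}$ are Lipschitz. If $K\ge K_0$ and $l\ge K^{14}$, then*

$$\sup_x\|\mathsf S(x,\cdot)-\mathsf I(x,\cdot)\|\le C(e^{-K/4}+K^4\omega),\qquad \sup_{x\in\mathcal U_K}\|\mathsf I(x,\cdot)-P_h(x,\cdot)\|\le2K^4\omega.$$

*Here $K_0$ and $C$ depend only on $d$, $\eta$, and bounds for the Lipschitz constants, $|b(0)|$ and $|a(0)|$.*

Appendix A derives Theorem 4.1 from this lemma and then proves the lemma. Appendix B proves Theorem 4.4, with Malliavin weights in place of (3).

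## 5 Understanding the Failure of Higher-Order Approximation

Both lower bounds below hold for arbitrary adaptive randomized algorithms, even if each query reveals the entire function $\mathcal L_\gamma$. The proofs are in Appendix C.

### 5.1 Failure Caused by a Singular Law

Let $d=3$, write $x=(u,v,w)$, and start from $x_0=(1,1,0)$. Consider the strongly convex quadratics

$$\mathcal L_\gamma(x)=|x|^2+\gamma\big(\tfrac12u^2-\tfrac12v^2+w\big), \tag{5}$$

where $\gamma$ equals $1$ and $-1$ with probability $\lambda/2$ each, and $0$ otherwise.

**Theorem 5.1.** *For every $\lambda\in[\frac14,\frac34]$, problem (5) satisfies (A), (S) and the smoothness assumptions of Theorem 4.4. Fix $t>0$ and, for each $N$, an algorithm that makes at most $N$ queries and returns $\hat x_N$. There exist $\lambda\in[\frac14,\frac34]$ and a polynomial $g$ such that*

$$\limsup_{N\to\infty}N\,|\mathbb Eg(\hat x_N)-\mathbb Eg(X_t)|>0.$$

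Thus SVAG has the optimal order under its own hypotheses, and nondegeneracy cannot be dropped from Theorems 4.1(a) and 4.4. In this example $X_t$ lies on a surface whose position determines $\lambda$. A better sampler would estimate $\lambda$ faster than $N^{-1/2}$.

### 5.2 Failure Caused by Heavy Tails

Consider the problems for which $\nabla\mathcal L$ and $\Sigma$ are $M$-Lipschitz, $|\nabla\mathcal L(0)|\le M$, $\Sigma\succeq I/M$, and

$$\sup_x\mathbb E|\nabla\mathcal L_\gamma(x)-\nabla\mathcal L(x)|^q\le M. \tag{6}$$

Let $\mathcal R_N$ be the minimax total variation error over this class for sampling $(X_{k\eta})_{k\le T/\eta}$ with at most $N$ queries.

**Theorem 5.2.** *Let $q>2$ and $M\ge M_0(d,q)$. There are $c,C>0$ such that for all $N\ge2$,*

$$cN^{1-q/2}\le\mathcal R_N\le CN^{1-q/2}(\log N)^C.$$

*If (6) is replaced by $\sup_x\mathbb E\exp(|\nabla\mathcal L_\gamma(x)-\nabla\mathcal L(x)|^2/M)\le2$, then $\mathcal R_N\le C\exp(-cN^{1/25})$. SGR attains both upper bounds.*

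## 6 Conclusion

Stochastic gradients suffice to simulate the SDE model of SGD to every order when the noise is nondegenerate, either directly or through Hörmander's condition. Singular laws and heavy tails each rule this out for every algorithm. The results are asymptotic: the constants depend on the dimension, the powers of $K$ are not optimized, and we report no experiments. Whether a variant of SGR can compete with SVAG on large networks remains open.

## References

* H. Araki and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
* I. Ayadi and G. Turinici (2020). Stochastic Runge–Kutta methods and adaptive SGD-G2 stochastic gradient descent. arXiv:2002.09304.
* B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
* V. Bally, L. Caramellino and G. Poly (2020). Regularization lemmas and convergence in total variation. *Electron. J. Probab.* 25.
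* V. Bally and A. Kohatsu-Higa (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25.
* A. Beskos and G. Roberts (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* 15.
* J. Blanchet, J. Jin and H. Liu (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
* J. Blanchet and F. Zhang (2017). Exact simulation for multivariate Itô diffusions. arXiv:1706.05124.
* F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
* X. Cheng, D. Yin, P. Bartlett and M. Jordan (2020). Stochastic gradient and Langevin processes. *ICML*.
* N. Fournier and J. Printems (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16.
* P. Henry-Labordère, X. Tan and N. Touzi (2017). Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* 27.
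* S. Kusuoka and D. Stroock (1985). Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo* 32.
* Q. Li, C. Tai and W. E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.
* Z. Li, S. Malladi and S. Arora (2021). On the validity of modeling SGD with stochastic differential equations (SDEs). arXiv:2102.12470.
* S. Malladi, K. Lyu, A. Panigrahi and S. Arora (2022). On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*.
* S. Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.
* A. Nemirovski (2000). *Topics in Non-parametric Statistics*. Saint-Flour lectures, Springer.
* D. Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
* D. Talay and L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.

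## A Omitted Derivation for Theorem 4.1

### A.1 From one step to $n$ steps

Compare the hybrid trajectories that follow the SDE for $k$ steps and SGR afterwards. Consecutive hybrids differ in total variation by at most $\mathbb E\|\mathsf S(X_{kh},\cdot)-P_h(X_{kh},\cdot)\|$. Lemma 4.5 therefore gives

$$\|\mathrm{Law}(x_k)_{k\le n}-\mathrm{Law}(X_{kh})_{k\le n}\|\le Cn\Big(e^{-K/4}+K^4\omega+\sup_{t\le T}\mathbb P(X_t\notin\mathcal U_K)\Big). \tag{7}$$

**Proof of Theorem 4.1.** We may take $l$ large. For $|y|\le2K$, condition (A) bounds the $L^r$ norms of the summands in $\hat b(y)$ and $\hat a(y)$ by $C_rK^2$. For $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|D(y)\|_{L^r}\le C_rK^2m^{-1/2}=C_rK^{-5}$. Hence

$$K^4\omega\le\sup_{|y|\le 2K}\mathbb E(K^4D(y))^r\le C_rK^{-r}\quad\text{for every }r\ge2,$$

that is, $K^4\omega=O(N^{-\infty})$.

*Moments.* Let $\Lambda(x)=(1+|x|^2)^j$ with $j\in\mathbb N$, and let $l'=lmK^2\asymp N$. An SVAG increment with parameter $l'$ has mean $O((1+|x|)/l')$ and $i$th absolute moment $O((1+|x|)^il'^{-i/2})$. Expanding the polynomial $\Lambda$ shows that such a step multiplies $\mathbb E\Lambda$ by at most $1+C/l'$. By Itô's formula, so does the SDE over time $\eta/l'$. The chain $\tilde x_k$ with kernel $\mathsf I$ thus has moments bounded uniformly in $k\le n$ and $l$.

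When the pilot test passes, $|x_{k+1}|\le K+\sqrt{hK}\max|B_1|$, where the maximum is over $K$ trials. Therefore $\mathbb E\Lambda(x_{k+1})\le e^{Ch}\mathbb E\Lambda(x_k)+CK^{2j+1}$. Each moment of $x_k$ is then bounded by a power of $l$.

*Part (a).* By (4), the moment bounds for $X_t$, and $|a(x)|\le C(1+|x|^2)$, Markov's inequality gives $\sup_t\mathbb P(X_t\notin\mathcal U_K)=O(K^{-\infty})$. The total variation claim follows from (7). The claim for $g$ follows from the moment bounds and

$$|\mu(g)-\nu(g)|\le\|\mu-\nu\|^{1/2}\big(\mu(g^2)+\nu(g^2)\big)^{1/2}. \tag{8}$$

*Part (b).* By Lemma 4.5 and (8), replacing $x_k$ by $\tilde x_k$ changes the error by $O(N^{-\infty})$. We use two known facts.

* The functions $P_tg$, $t\le T$, belong to $G^4$ with uniform growth bounds (Li, Tai and E, 2019, Proposition 25).
* For functions in such a family, one SVAG step from $x$ and the SDE over time $\eta/l'$ give expectations that differ by at most $C\Lambda(x)/l'^2$, for a suitable $j$ (Li, Malladi and Arora, 2021, Lemmas 4.5, 4.6 and C.2).

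Let $F_i$ be the event that the test fails at step $i$ of the ideal chain. Telescope $\mathbb E\,P_{(k-i)h}g(\tilde x_i)$ over $i$, and telescope again over the SVAG steps taken on $F_i$. Exact steps contribute nothing, so

$$|\mathbb Eg(\tilde x_k)-\mathbb Eg(X_{kh})|\le\frac{CmK^2}{l'^2}\sum_{i<n}\mathbb E[\Lambda(\tilde x_i)\mathbf 1_{F_i}]\le\frac C{l'}\Big(h\sum_{i<n}\mathbb P(F_i)\Big)^{1/2}. \tag{9}$$

This is $O(1/N)$. In particular, $\tilde x_{\lfloor t/h\rfloor}$ converges in law to $X_t$.

The interiors $O_i$ of the sets $\mathcal U_i$ increase to $\{x:\Sigma(x)\succ0\}$. On $\mathcal U_K$ the test fails with probability at most $K^4\omega$. The portmanteau theorem gives $\limsup_l\mathbb P(F_{\lfloor t/h\rfloor})\le\mathbb P(X_t\notin O_i)$ for every $i$. Under the additional hypothesis, the left side is therefore zero for almost every $t$. By dominated convergence, (9) is $o(1/N)$. ∎

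### A.2 One-step approximation

We first analyze the trials in the rescaled coordinates. Put $\delta=3K^{-3}$.

**Lemma A.1.** *Let $\beta$ be a vector field and $e$ a field of symmetric matrices, both 1-Lipschitz. Suppose that (3) uses fresh unbiased estimates of them, and that $\xi(z)=\max(|\hat\beta(z)|,|\hat e(z)|)$ satisfies*

$$\sup_z\mathbb E[\xi(z)\mathbf 1\{\xi(z)>\delta\}]\le\pi\le\delta.$$

*Let $K\ge K_0(d)$, and let $dY_t=\beta(Y_t)dt+(I+e(Y_t))^{1/2}dW_t$ with $Y_0=0$. Consider the first accepted value of $B_1$ in $K$ trials, taken to be $0$ if there is none. Its law is within $C(d)(e^{-K/4}+K\pi)$ of $\mathrm{Law}(Y_1)$.*

**Proof.** The hypothesis gives $\mathbb E\xi(z)\le2\delta$, so $|\beta|,|e|\le2\delta\le\frac12$. Write

$$\varepsilon=e^{-K},\qquad \mu_t=\mathrm{Law}(Y_t),\qquad \mathcal E=\beta\cdot\nabla+\tfrac12\langle e,\nabla^2\rangle,\qquad Q_sf(z)=\mathbb Ef(z+\sqrt sZ),$$

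where $Z$ is standard Gaussian. Let $\Psi(z)=|z|+\frac12|zz^\top-I|$ and $c_d=\mathbb E\Psi(Z)$. Differentiating the Gaussian density gives

$$s\,\mathcal EQ_sf(z)=\mathbb E\Big[f(z+\sqrt sZ)\Big(\sqrt s\,\beta(z)\cdot Z+\tfrac12\langle e(z),ZZ^\top-I\rangle\Big)\Big]. \tag{10}$$

In particular, $\|\mathcal EQ_sf\|_\infty\le2c_d\delta\|f\|_\infty/s$ for $s\le1$.

*Step 1: two recursions.* Run a trial from $\tau_0=t\in(0,1]$ without clipping, and define the signed measures

$$\nu_t^i(f)=\mathbb E\Big[f(B_t)\Big(1+\sum_{j=1}^{i}\mathbf 1\{\tau_j>0\}w_1\cdots w_j\Big)\Big].$$

Condition on $s_1=s<t$, on $B$ up to time $t-s$, and on all other gaps and batches. By (10), the conditional mean of $f(B_t)w_1$ is $Ks\,\mathcal EQ_sf(B_{t-s})$. The other factors form a trial started from $t-s$. Since $s_1$ has density $1/(Ks)$,

$$\nu_t^i(f)=Q_tf(0)+\int_{\varepsilon\wedge t}^t\nu_{t-s}^{i-1}(\mathcal EQ_sf)\,ds,\qquad\nu^0_t(f)=Q_tf(0). \tag{11}$$

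Total variation norms can be computed on functions $f\in C_b^\infty$ with $|f|\le1$, so fix such an $f$. Itô's formula for $r\mapsto Q_{t-r}f(Y_r)$ gives

$$\mu_t(f)=Q_tf(0)+\int_{\varepsilon\wedge t}^t\mu_{t-s}(\mathcal EQ_sf)\,ds+R_t,\qquad R_t=\int_0^{\varepsilon\wedge t}\mu_{t-s}(\mathcal EQ_sf)\,ds. \tag{12}$$

It also gives $R_t=\mu_t(f)-\mu_{t-(\varepsilon\wedge t)}(Q_{\varepsilon\wedge t}f)$, so $|R_t|\le2$.

*Step 2: short gaps.* We claim that $|R_t|\le C\varepsilon^{1/4}t^{-1/2}$. For $t<2\varepsilon^{3/4}$ this follows from $|R_t|\le2$. For larger $t$ we use the freezing argument of Fournier and Printems (2010).

Fix $s\le\varepsilon$, and put $u=t-s$, $r=s^{3/4}\le u$ and $F=\nabla^2Q_sf$. Then $|F|\le C/s$ and $|\nabla F|\le Cs^{-3/2}$. Define

$$\tilde Y=Y_{u-r}+(I+e(Y_{u-r}))^{1/2}(W_u-W_{u-r}).$$

The coefficients of $Y$ are bounded and Lipschitz. Itô's isometry thus gives $\mathbb E|Y_u-Y_{u-r}|\le C\sqrt r$ and $\mathbb E|Y_u-\tilde Y|\le Cr$. Now decompose

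$$\langle e(Y_u),F(Y_u)\rangle=\langle e(Y_u)-e(Y_{u-r}),F(Y_u)\rangle+\langle e(Y_{u-r}),F(Y_u)-F(\tilde Y)\rangle+\langle e(Y_{u-r}),F(\tilde Y)\rangle.$$

The first two terms have expectations $O(\sqrt r/s)$ and $O(rs^{-3/2})$. Given $Y_{u-r}$, the vector $\tilde Y$ is Gaussian with covariance at least $rI/2$. Moving the two derivatives in $F$ onto its density shows that the third expectation is $O(1/r)$.

The drift part of $\mathcal EQ_sf$ is $O(s^{-1/2})$. Altogether $|\mu_{t-s}(\mathcal EQ_sf)|\le Cs^{-3/4}$, and integrating over $s\le\varepsilon$ proves the claim.

*Step 3: contraction.* Let $\Delta_i=\sup_{0<t\le1}\sqrt t\,\|\mu_t-\nu_t^i\|$, so that $\Delta_0\le2$. Splitting the integral at $t/2$ gives

$$\int_{\varepsilon\wedge t}^t\frac{ds}{s\sqrt{t-s}}\le\frac{\sqrt2K+2\sqrt2}{\sqrt t}\le\frac{5K}{\sqrt t}.$$

Subtracting (11) from (12) yields $\Delta_i\le C\varepsilon^{1/4}+10c_dK\delta\,\Delta_{i-1}$. For large $K$ we have $10c_dK\delta\le\frac12$. Hence $\|\mu_1-\nu_1^K\|\le Ce^{-K/4}$.

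*Step 4: clipping.* Write $\xi_j$ for the value of $\xi$ in the $j$th batch. Then $|\bar w_j|\le|w_j|\le K\xi_j\Psi(Z_j)$, and

$$|w_j-\bar w_j|\le K\Psi(Z_j)\big(\xi_j\mathbf 1\{\xi_j>\delta\}+\delta\,\mathbf 1\{\Psi(Z_j)>K^2/6\}\big).$$

Given the gaps and $B$, the batches are independent. Given the gaps, the $Z_j$ are independent standard Gaussians. Replace the factors one at a time, and integrate first over the batches and then over the $Z_j$. This gives

$$\mathbb E\big[\mathbf 1\{\tau_i>0\}\,|w_1\cdots w_i-\bar w_1\cdots\bar w_i|\big]\le Ci\,(2c_dK\delta)^{i-1}(K\pi+e^{-K}).$$

Summing over $i$, the nonnegative measure $\bar\nu(f)=\mathbb E[\mathcal Wf(B_1)]$ satisfies

$$\|\bar\nu-\mu_1\|\le\rho:=C(e^{-K/4}+K\pi).$$

We may assume $\rho\le\frac12$. A trial accepts with probability $\bar\nu(1)/2\ge\frac14$. An accepted value has law $\bar\nu/\bar\nu(1)$, which is within $2\rho$ of $\mu_1$. All $K$ trials reject with probability at most $(3/4)^K\le e^{-K/4}$. ∎

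**Proof of Lemma 4.5.** We may assume $K^4\omega\le1$. For $|x|>K$, the kernels $\mathsf S$ and $\mathsf I$ agree. For $|x|\le K$, the pilot satisfies $|A-a(x)|\le K^{-4}$ except with probability at most $K^4\omega$. Such a pilot passes the test when $x\in\mathcal U_K$, which proves the second bound.

For the first bound, condition on a pilot that has this accuracy and passes the test. Let $\beta$ and $e$ be the means of the estimates in (2). Since $\sqrt h\le\sqrt\eta K^{-7}$, we have $|y(z)-x|\le CK^{-11/2}$, and $y(\cdot)$ is $CK^{-13/2}$-Lipschitz. On the ball of radius $2K$, we have $|b|\le CK$, and $a$ is $CK$-Lipschitz. For large $K$, it follows that $\beta$ and $e$ are 1-Lipschitz and

$$|\beta|\le CK^{-11/2}\le2K^{-3},\qquad|e|\le K\big(CK\cdot K^{-11/2}+K^{-4}\big)\le2K^{-3}.$$

Consequently $\xi(z)\le2K^{-3}+KD(y(z))$. If $\xi>\delta$, then $D>K^{-4}$ and $\xi\le3KD$. Lemma A.1 therefore applies with $\pi=3K\omega\le\delta$.

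Finally, start $X$ at $x$. Until it leaves the ball of radius $K$, the process $(hA)^{-1/2}(X_{ht}-x)$ has drift $\beta$ and diffusion matrix $I+e$. By uniqueness in law, it can be coupled to agree with $Y$ until that time. The exponential martingale inequality gives

$$\mathbb P\Big(\sup_{t\le1}|Y_t|\ge K\Big)\le2d\,e^{-(K-1)^2/(4d)}\le Ce^{-K}.$$

Together with Lemma A.1, this proves the first bound. ∎

## B Proof of Theorem 4.4

We expand around a pilot estimate and use an independent sample in each argument of the expansion. This is a classical method of bias reduction (see Nemirovski, 2000). Malliavin calculus will show that the result is nearly a probability measure.

### B.1 Weights for the expansion

Let $X^0$ solve an SDE started at $x_0$, with smooth coefficients $(b^0,\sigma^0)$ whose derivatives are bounded. Let $P^0$ be its semigroup. Consider operators $\mathcal E_i=\beta_i\cdot\nabla+\frac12\langle e_i,\nabla^2\rangle$ with $C_b^\infty$ coefficients, and write $\|\mathcal E_i\|_k$ for the $C_b^k$ norm of those coefficients. For $f\in C_b^\infty$, set $I_0(f)=P^0_tf(x_0)$ and

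$$I_j[\mathcal E_1,\dots,\mathcal E_j](f)=\int_{0<t_1<\dots<t_j<t}P^0_{t_1}\mathcal E_1P^0_{t_2-t_1}\cdots\mathcal E_jP^0_{t-t_j}f(x_0)\,dt_1\cdots dt_j.$$

Call $(b^0,\sigma^0)$ *$(k,M)$-regular* if two conditions hold. Its values at $x_0$ and its derivatives of orders $1,\dots,k$ are bounded by $M$. Its brackets of length at most $\ell$, formed as in Definition 4.3, satisfy $\sum_VV(x_0)V(x_0)^\top\succeq I/M$.

We use three standard facts. In (M1) and (M2), each individual norm is bounded uniformly over $(k,M)$-regular coefficients once $k$ is large enough. The required $k$ does not depend on $M$.

* **(M1)** The solution and the spatial derivatives of its flow have finite Malliavin–Sobolev norms of all orders, uniformly over times in $[0,t]$ (Kusuoka and Stroock, 1985; Nualart, 2006, §2.2).
* **(M2)** The inverse of the Malliavin covariance matrix of $X_t^0$ has finite moments of all orders (Kusuoka and Stroock, 1985, Corollary 3.25).
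* **(M3)** For a Malliavin-smooth variable $F$ and a multi-index $\alpha$, one has $\mathbb E[\partial^\alpha f(X^0_t)F]=\mathbb E[f(X_t^0)H_\alpha(F)]$. Each $L^r$ norm of $H_\alpha(F)$ is at most a Sobolev norm of $F$ times a constant controlled by finitely many of the norms in (M1) and (M2) (Nualart, 2006, Proposition 2.1.4).

**Lemma B.1.** *For every integer $r\ge2$ there is $k=k(d,\ell,r)\ge2r+\ell$ with the following property. For $(k,M)$-regular coefficients, $0\le j<r$ and $|\alpha|\le2r$,*

$$I_j[\mathcal E_1,\dots,\mathcal E_j](\partial^\alpha f)=\mathbb E[f(X_t^0)H_{j,\alpha}],\qquad\|H_{j,\alpha}\|_{L^r}\le C\prod_{i\le j}\|\mathcal E_i\|_k.$$

*The constant $C$ depends only on $d,x_0,t,\ell,r,M$.*

**Proof.** Let $\Phi_{s,u}$ be the stochastic flow, so that $P^0_{u-s}f=\mathbb E[f\circ\Phi_{s,u}]$, and put $t_{j+1}=t$. Flows over disjoint intervals are independent. Differentiating under the expectation, we can write the integrand of $I_j(f)$ as

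$$\sum_{|\alpha'|\le2j}\mathbb E[\partial^{\alpha'}f(X_t^0)F_{\alpha'}].$$

Each $F_{\alpha'}$ is a finite sum of products. For each $i$, a product contains exactly one derivative, of order at most $2j$, of a coefficient of $\mathcal E_i$, evaluated at $X^0_{t_i}$. Its other factors are spatial derivatives of the flows $\Phi_{t_i,t_{i+1}}$ at $X^0_{t_i}$.

By (M1) and the chain rule, any given Sobolev norm of $F_{\alpha'}$ is at most $C\prod_i\|\mathcal E_i\|_k$ for large $k$, uniformly in the $t_i$. Replace $f$ by $\partial^\alpha f$, apply (M3) with the multi-index $\alpha+\alpha'$, and integrate over the $t_i$. ∎

### B.2 The algorithm and its error

Set $r=16(p+1)$, take $k$ from Lemma B.1, and let $N$ be large. In this appendix the parameters are

$$K=N^{1/(24(k+3d+2))},\qquad m=\lfloor N/(2r)\rfloor,\qquad\delta=N^{-1/8}.$$

*Step 1: localization.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on the unit ball and supported in $[-2,2]^d$. Put $\chi_K=\chi(\cdot/K)$, $b^K=\chi_Kb$, $\sigma^K=\chi_Ka^{1/2}$ and $a^K=\chi_K^2a$.

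The derivatives of $(b^K,\sigma^K)$ of each positive order are bounded uniformly in $K$. Thus this pair is $(k,M)$-regular for a fixed $M$. Let $P^K$ be its semigroup and $\mu=P_t^K(x_0,\cdot)$. Then

$$\|\mu-\mathrm{Law}(X_t)\|\le2\,\mathbb P\Big(\sup_{s\le t}|X_s|\ge K\Big)=O(N^{-\infty}).$$

*Step 2: estimating the coefficients.* Let $\phi$ be a real Schwartz function with integral 1 and all higher moments zero, and put $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$. Write $c=(b^K,a^K)$.

Draw $y_1,\dots,y_m$ independently and uniformly from $[-2K,2K]^d$. Two queries at $y_i$ give an unbiased estimate $c_i$ of $c(y_i)$, as in Section 4.1. Define

$$\hat c=\frac{(4K)^d}m\sum_{i=1}^m\phi_{1/K}(\cdot-y_i)\,c_i.$$

Then $\mathbb E\hat c=\phi_{1/K}*c$. Since $\|c\|_{C^j}\le C_jK^2$ for every $j$, Taylor's formula gives

$$\|\mathbb E\hat c-c\|_{C^k}=O(N^{-\infty}). \tag{13}$$

The Hilbert space $H^{k+d}(\mathbb R^d)$ embeds in $C_b^k$. By (A), the norm of $(4K)^d\phi_{1/K}(\cdot-y_i)c_i$ in this space is at most $C_jK^{k+3d+2}$ in $L^j$, for every $j\ge2$. The Marcinkiewicz–Zygmund inequality in Hilbert space and (13) give

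$$\big(\mathbb E\|\hat c-c\|_{C^k}^j\big)^{1/j}\le C_jN^{-11/24}. \tag{14}$$

The algorithm forms $r$ independent copies $(\hat b_i,\hat a_i)$, $0\le i<r$, of $\hat c$. This takes at most $N$ queries.

*Step 3: the pilot.* Let $(\hat a_0)_+$ be the pointwise projection of $\hat a_0$ onto the positive semidefinite cone. Put

$$b^0=\hat b_0,\qquad\sigma^0=\phi_{1/K}*\big((\hat a_0)_+\big)^{1/2},\qquad a^0=\sigma^0\sigma^{0\top}.$$

By (14), the copy with index 0 has $C^k$ error at most $N^{-1/3}$, except with probability $O(N^{-\infty})$. Condition on such a copy.

The projection is a contraction, and the matrix square root is $\frac12$-Hölder. Hence $((\hat a_0)_+)^{1/2}$ is uniformly within $CN^{-1/6}$ of $\sigma^K$. Also $\|\phi_{1/K}*\sigma^K-\sigma^K\|_{C^k}=O(N^{-\infty})$, as in (13). It follows that

$$\|\sigma^0-\sigma^K\|_{C^k}\le CK^kN^{-1/6},\qquad\|a^0-a^K\|_{C^k}\le CK^{k+1}N^{-1/6}\le C\delta.$$

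The brackets at $x_0$ depend continuously on derivatives of order at most $\ell\le k$. After enlarging $M$, the pilot $(b^0,\sigma^0)$ is therefore $(k,M)$-regular.

Let $\mathcal E$ have coefficients $(b^K-b^0,a^K-a^0)$. For $i\ge1$, let $\hat{\mathcal E}_i$ have coefficients $(\hat b_i-b^0,\hat a_i-a^0)$. Then $\|\mathcal E\|_k\le C\delta$ and $\mathbb E\|\hat{\mathcal E}_i\|_k^r\le C\delta^r$.

*Step 4: sampling.* If the pilot violates Hörmander's condition at $x_0$, the algorithm returns $x_0$. This does not happen under our conditioning. Otherwise it forms

$$\hat\nu=\sum_{j=0}^{r-1}I_j[\hat{\mathcal E}_1,\dots,\hat{\mathcal E}_j].$$

By Lemma B.1 this is a finite signed measure. Its total mass is 1, since the $\hat{\mathcal E}_i$ annihilate constants. The algorithm samples from the normalized positive part of $\hat\nu$, which is at distance $2\|\hat\nu_-\|$ from $\hat\nu$.

Lemma B.1 gives $\hat\nu(f)=\mathbb E^0[f(X_t^0)(1+H)]$, where $H=\sum_{j\ge1}H_{j,0}$ and $\mathbb E^0$ integrates over the pilot SDE. Thus

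$$\|\hat\nu_-\|\le\mathbb E^0(1+H)_-\le\mathbb E^0|H|^r.$$

The right side has mean at most $C\delta^r$. The law of the sample is therefore within $C\delta^r$ of $\mathbb E\hat\nu$.

By independence and multilinearity, $\mathbb E\hat\nu=\sum_{j<r}I_j[\mathbb E\hat{\mathcal E}_1,\dots,\mathbb E\hat{\mathcal E}_j]$. By (13) and Lemma B.1, this is within $O(N^{-\infty})$ of $\nu=\sum_{j<r}I_j[\mathcal E,\dots,\mathcal E]$.

*Step 5: the remainder.* For $f\in C_b^\infty$, Itô's formula gives

$$P_t^Kf=P_t^0f+\int_0^tP_s^K\mathcal EP^0_{t-s}f\,ds.$$

The moment bounds for the flow derivatives show that $P^0_s$ is bounded on $C_b^j$ for $j\le2r$. Iterating the identity $r$ times yields

$$|(\mu-\nu)(f)|\le C\delta^r\|f\|_{C^{2r}}. \tag{15}$$

Lemma B.1, applied to the pilot and to $(b^K,\sigma^K)$, also gives

$$|(\mu-\nu)(\partial^\alpha f)|\le C\|f\|_\infty\qquad(|\alpha|=2r). \tag{16}$$

We combine these bounds by regularization, in the manner of Bally, Caramellino and Poly (2020). Let $|f|\le1$ and $\rho\le1$. By (15), $|(\mu-\nu)(\phi_\rho*f)|\le C\delta^r\rho^{-2r}$.

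By Taylor's formula and the vanishing moments of $\phi$, the function $f-\phi_\rho*f$ is an integral of translates of the derivatives $\partial^\alpha f$ with $|\alpha|=2r$, of total weight $O(\rho^{2r})$. By (16), it contributes at most $C\rho^{2r}$. Taking $\rho=\delta^{1/4}$ gives

$$\|\mu-\nu\|\le C\delta^{r/2}=CN^{-p-1}.$$

Steps 1–5 show that the law of the sample is within $O(N^{-p-1})$ of $\mathrm{Law}(X_t)$.

*Step 6: unbounded test functions.* Let $\hat x$ be the projection of the sample onto the ball of radius $R=\exp((\log N)^{2/3})$. The process $\log(1+|X_s|^2)$ has bounded drift and diffusion coefficients. Hence

$$\mathbb P(|X_t|>R)\le Ce^{-c\log^2R}=O(N^{-\infty}).$$

Projecting $X_t$ onto the same ball therefore changes both its law and $\mathbb Eg(X_t)$ by $O(N^{-\infty})$. On that ball, $|g|\le N^{o(1)}$. Both claims follow. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

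Let $\zeta(x)=(u,-v,1)$. Then $\nabla\mathcal L(x)=2x$ and $\Sigma^{1/2}=\sqrt\lambda\,\zeta\zeta^\top/|\zeta|$. The latter is homogeneous of degree one in $\zeta$, and $\zeta$ is affine with $|\zeta|\ge1$. All the stated regularity conditions follow.

The SDE can be written as $dX_t=-2X_tdt+\sqrt{\eta\lambda}\,\zeta(X_t)d\tilde W_t$ for a scalar Brownian motion $\tilde W$. Itô's formula gives $d(u_tv_t)=-(4+\eta\lambda)u_tv_t\,dt$. Thus, almost surely,

$$u_tv_t=F(\lambda):=e^{-(4+\eta\lambda)t}.$$

The polynomial $g_\lambda(x)=(uv-F(\lambda))^2$ therefore satisfies $\mathbb E_\lambda g_\lambda(X_t)=0$.

Let $\hat F$ be the product of the first two coordinates of $\hat x_N$. Put $c=\frac18\min_{[1/4,3/4]}|F'|>0$ and

$$\alpha_N(\lambda)=\mathbb P_\lambda\big(|\hat F-F(\lambda)|\ge c/\sqrt N\big).$$

For $\lambda\in[\frac14,\frac12]$, let $\lambda'=\lambda+1/(4\sqrt N)$. The Kullback–Leibler divergence between the two laws of $(\gamma_1,\dots,\gamma_N)$ is at most

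$$\frac{N(\lambda-\lambda')^2}{\lambda'(1-\lambda')}\le\frac13.$$

By Pinsker's inequality, the probabilities of any event under $\lambda$ and $\lambda'$ differ by less than $\frac12$. Since $|F(\lambda)-F(\lambda')|\ge2c/\sqrt N$, we obtain $\alpha_N(\lambda)+\alpha_N(\lambda')\ge\frac12$.

Integrating over $\lambda\in[\frac14,\frac12]$ gives $\int_{1/4}^{3/4}\alpha_N\ge\frac1{16}$. By the reverse Fatou lemma, some $\lambda$ has $\limsup_N\alpha_N(\lambda)>0$. Finally, $N\,\mathbb E_\lambda g_\lambda(\hat x_N)\ge c^2\alpha_N(\lambda)$. ∎

### C.2 Proof of Theorem 5.2

*Upper bounds.* We may take $N$ large. Throughout the class, $a$ is bounded above and below by fixed positive multiples of $I$. Hence $a^{1/2}$ is Lipschitz, and $\mathcal U_K$ is the ball of radius $K$ for large $K$. Gronwall's lemma and the exponential martingale inequality give $\mathbb P(\sup_{t\le T}|X_t|>K)\le Ce^{-cK^2}$.

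Take $l=K^{14}$. Then SGR makes at most $CmK^{16}$ queries, and (7) bounds its error by

$$CK^{14}(e^{-K/4}+K^4\omega). \tag{17}$$

Under (6), the centered summands of $\hat b$ and $\hat a$ have bounded moments of order $r=q/2>1$. An average $\bar U$ of $m$ such independent real variables satisfies

$$\mathbb P(|\bar U|>s)\le Cm^{1-r}s^{-r}+2e^{-cms^2}\qquad(s>0).$$

For $r\le2$ this follows from the moment inequality of von Bahr and Esseen (1965). For $r>2$ it is the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8). Applying it to each coordinate and integrating the tail gives

$$\omega\le C(mK^{-4})^{1-r}+Ce^{-cmK^{-8}}.$$

Choose $K=\lceil2q\log N\rceil$ and $m=\lfloor cN/K^{16}\rfloor$, with $c$ small enough to respect the budget. Then (17) is at most $CN^{1-q/2}(\log N)^C$.

In the sub-Gaussian case the summands are sub-exponential. With $m=K^9$, Bernstein's inequality gives $\omega\le Ce^{-cK}$. The cost is $O(K^{25})$, and (17) is at most $Ce^{-cK}$.

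*Lower bound.* Let $\mathcal L_\gamma(x)=\gamma\cdot x$. Set $c_0=\frac12\eta^2e^{-\eta^2}$, $R^2=1+4N/c_0$ and $\varrho=R^{-q}\le\frac15$. We compare two problems.

* In the first, $\gamma$ is standard Gaussian.
* In the second, $\gamma$ is standard Gaussian with probability $1-\varrho$. Otherwise it is $\pm R$ times the first basis vector, with a uniform sign.

Both belong to the class when $M\ge M_0(d,q)$. In both, $X_\eta-x_0$ is centered Gaussian with covariance $\eta^2\Sigma$. The entry $\Sigma_{11}$ equals $1$ in the first problem and $1+\varrho(R^2-1)\le2$ in the second.

Let $g(x)$ be the cosine of the first coordinate of $x-x_0$. Then $\mathbb Eg(X_\eta)=e^{-\eta^2\Sigma_{11}/2}$, and its two values differ by at least $c_0\varrho(R^2-1)=4N\varrho$.

The two sequences of $N$ samples can be coupled to agree with probability at least $1-N\varrho$. For any algorithm, the two expectations of $g$ at its output thus differ by at most $2N\varrho$. On one of the two problems, its error is at least $N\varrho\ge cN^{1-q/2}$. Since $|g|\le1$, the same lower bound holds in total variation. ∎
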